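\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.0cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\Code}{\mathcal C}
\newcommand{\CT}{C_{\mathrm T}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\run}[1]{\langle #1\rangle}

\title{T-Complexity Measures the Entropy of $\psi$-Mixing Sources\\ but Not of Generic Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Titchener's T-complexity is used as an entropy estimator, but an entropy law for it has been proved only for memoryless sources, and not in the almost-sure sense. We treat sources with memory. Let $Z_n$ be the T-complexity of the first $n$ letters of a stationary finite-alphabet source, divided by $n/\log n$, and let $h$ be the entropy rate. For every $\psi$-mixing source with finite mixing coefficients, we prove that $Z_n\to e^{-\gamma}h$ almost surely, where $\gamma$ is Euler's constant. This covers all irreducible aperiodic finite-state Markov and hidden Markov sources. We then prove that no such law holds for all ergodic sources. For a generic Bernoulli process in Ornstein's $\bar d$-metric, $h$ is positive and the limit points of $Z_n$ almost surely fill the interval $[0,h]$. Hence no monotone recalibration makes T-complexity a universal entropy estimator. Both proofs view T-decomposition as a coalescence of intervals. Under mixing the intervals become independent, whereas a sparse set of markers is enough to dictate how they merge.
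\end{abstract}

\section{Introduction}

T-decomposition writes a finite word as $p_m^{k_m}\cdots p_1^{k_1}a$, where $a$ is a letter and each copy pattern $p_i$ belongs to a prefix code built from the earlier patterns \cite{NT,TEtAl}. The T-complexity of the word is
\begin{equation}
\CT=\sum_{i=1}^{m}\log_2(k_i+1).
\end{equation}
Its main use is the measurement of entropy. The T-entropy of a word of length $n$ is $\operatorname{li}^{-1}(\CT)/n$, where $\operatorname{li}$ is the logarithmic integral, and it has been compared numerically with the Kolmogorov--Sinai entropy of chaotic maps \cite{EST}. The model is the Lempel--Ziv phrase count, which recovers the entropy rate of every stationary ergodic source \cite{ZL,OW}.

Most rigorous work concerns the largest T-complexity at a given length \cite{TEtAl,CTe}. Sch\"urmann showed that copy factors above one increase this maximum at infinitely many lengths \cite{S1}, and then determined the size of the gain \cite{S2}. Typical words behave differently from extremal ones. For strictly positive memoryless sources, Sch\"urmann \cite{S3} proved that $\CT\sim e^{-\gamma}hn/\log n$ in probability and in $L^p$ for finite $p$. He credits the constant to earlier augmentation models \cite{HY,GS}. His proof rests on product identities for independent letters, and it leaves almost-sure convergence and finite-state sources open. The present paper settles both points. It also shows that the analogue of the Lempel--Ziv theorem for ergodic sources is false.

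We compare T-decomposition with a process in which the shortest interval repeatedly merges with its right neighbour. Such processes were studied by Derrida, Godr\`eche and Yekutieli \cite{DGY}, and limit theorems for renewal initial conditions were proved by Faggionato et\,al.~\cite{FMRT}. The solvability of the model for independent intervals is therefore not new. The work here lies in the comparison itself and in proving that the intervals become independent.

\section{Problem and Main Theorems}

Let $\A$ be a finite alphabet of size $r\geq2$. A \emph{source} is a stationary $\A$-valued process $X=(X_i)_{i\in\mathbb Z}$. We write $\mu$ for its law, $\mu(v)$ for the probability of a word $v$, and $h=h(\mu)$ for its entropy rate. Logarithms without a subscript are natural. Put $X_1^n=X_1\cdots X_n$ and
\begin{equation}
Z_n=\CT(X_1^n)\,\frac{\log n}{n}.
\end{equation}
Whenever $Z_n$ is bounded, it differs from the T-entropy by $o(1)$. The problem is whether $Z_n$ recovers $h$.

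For $g\geq0$, let $\psi(g)$ be the supremum of $|\PP(U\cap V)/(\PP(U)\PP(V))-1|$ over events $U\in\sigma(X_i:i\leq0)$ and $V\in\sigma(X_i:i>g)$ of positive probability. We call the source \emph{$\psi$-mixing} if $\psi(0)<\infty$ and $\psi(g)\to0$. Examples are all functions of stationary irreducible aperiodic finite Markov chains, with zero transition probabilities allowed, and the Gibbs measures of H\"older potentials on mixing subshifts of finite type \cite{Bowen}.

\begin{theorem}[Entropy law under mixing]
\label{thm:law}
If $\psi(0)<\infty$ and $\psi(g)\to0$, then $Z_n\to e^{-\gamma}h$ almost surely.
\end{theorem}

A \emph{Bernoulli process} is a stationary coding of an i.i.d.\ process. Every such process is ergodic and is isomorphic to an i.i.d.\ process \cite{Ornstein}. The distance $\bar d$ between two sources is the least value of $\PP(X_0\neq Y_0)$ over their stationary couplings. The $\A$-valued Bernoulli processes form a complete metric space under $\bar d$ \cite[Ch.~IV]{Shields}.

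\begin{theorem}[Generic failure]
\label{thm:fail}
The space of $\A$-valued Bernoulli processes contains a dense $G_\delta$ set of sources for which $h>0$ and, almost surely, the set of limit points of $(Z_n)$ is exactly $[0,h]$.
\end{theorem}

By Lemma~\ref{lem:upper}, no ergodic source has a larger set of limit points. The theorem provides examples that differ from uniform i.i.d.\ letters in an arbitrarily small fraction of positions.

It follows that there are no nondecreasing functions $F_n$ with $F_n(\CT(X_1^n))\to h$ almost surely for all Bernoulli processes. Indeed, take a source from Theorem~\ref{thm:fail}. Its T-complexity lies infinitely often below that of a memoryless source of entropy $h/2$, so its estimates would have limit inferior at most $h/2$.

\section{Definitions and Well-Definedness}

\begin{definition}[T-prescription]
Put $\Code_0=\A$. A prescription is a finite sequence of pairs $(p_i,k_i)$ with $p_i\in\Code_{i-1}$ and $k_i\geq1$, where
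\begin{equation}
\Code_i=\{p_i^js:s\in\Code_{i-1}\setminus\{p_i\},\ 0\leq j\leq k_i\}\cup\{p_i^{k_i+1}\}.
\end{equation}
We say that the pattern $p_i$ is selected at stage $i$.
\end{definition}

We use three standard facts, for which see \cite{S1}. Each $\Code_i$ is prefix-free. A proper prefix of a codeword remains one at all later stages. Consequently the patterns are distinct. By induction, every word of $\Code_i$ has the form
\begin{equation}
\label{eq:codeword}
p_i^{e_i}\cdots p_1^{e_1}a,\qquad 0\leq e_j\leq k_j,\quad a\in\A.
\end{equation}

Position $y$ lies between the letters numbered $y$ and $y+1$, so the interval $(x,y]$ carries the letters $x+1,\ldots,y$. The \emph{cuts} of a word at stage $i$ are the ends of its prefixes that belong to $\Code_i^*$. A \emph{token} is the codeword between two consecutive cuts. At stage $0$ every position is a cut. Stage $i$ acts by the following rule.

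\begin{quote}
In each maximal run of tokens equal to $p_i$, the cut after the $j$-th token is deleted unless $k_i+1$ divides $j$. All other cuts are kept.
\end{quote}

The same rule defines the cuts of any two-sided sequence that is not eventually periodic to the left. Whether $y$ is a cut depends only on the letters up to $y$. If $y$ is a cut at stage $i$, then up to that stage the cuts to its right are those of the word beginning at $y$. A word $v$ is \emph{synchronizing} at a stage if some position in $[1,|v|]$ is a cut for every left context of $v$. Any word containing a synchronizing word is synchronizing.

\begin{definition}[T-decomposition]
For a word of length $n$, put $q_0=n-1$. As long as $q_{i-1}>0$, let $p_i$ be the token ending at $q_{i-1}$ at stage $i-1$, let $k_i$ be the largest number of consecutive tokens $p_i$ ending there, and put $q_i=q_{i-1}-k_i|p_i|$. The interval $(q_i,q_{i-1}]$ is the $i$-th phrase.
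\end{definition}

This is the usual canonical decomposition \cite{NT,TEtAl}. By the deletion rule, $q_i$ is the last cut before $n$ at stage $i$, so the procedure is well defined. Its first $i$ pairs form the T-decomposition of the suffix $(q_i,n]$.

\begin{example}[A binary decomposition]
The word $101001$ is parsed successively as $1|0|1|0|0|1$, $1|01|001$, $1|01001$ and $101001$. The pairs are $(0,2)$, $(01,1)$ and $(1,1)$, so $\CT=2+\log_23$.
\end{example}

\begin{lemma}[Counting tokens]
\label{lem:count}
Suppose that $(0,q_i]$ consists of $N$ tokens at stage $i$, of which $N'$ are distinct. Then $N'\leq\sum_{j>i}\log_2(k_j+1)\leq N$.
\end{lemma}

\begin{proof}
The upper bound follows from $\log_2(k+1)\leq k$. The cut after each of the $N$ tokens is deleted at some stage $j>i$. That token is then the last factor of $p_j$ over $\Code_i$. Distinct tokens therefore require distinct stages.
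\end{proof}

The next lemma adapts the classical distinct-words argument \cite{OW}.

\begin{lemma}[Ergodic upper bound]
\label{lem:upper}
For every ergodic source, $\limsup Z_n\leq h$ almost surely.
\end{lemma}

\begin{proof}
Fix $\eps>0$. Call a word typical if its empirical $j$-block law is close to that of $\mu$. By the method of types, we can choose $j$ and the tolerance so that at most $e^{(h+\eps)\ell}$ words of each large length $\ell$ are typical. By the ergodic theorem, the probability that $X_0$ lies in some atypical subword of length at least $\ell$ tends to zero as $\ell\to\infty$.

Patterns of length at least $\log n/(h+2\eps)$ contribute at most $(h+2\eps)n/\log n$. Among the other patterns, those that are typical or shorter than $\frac12\log_rn$ number $O(n^\beta)$ for some $\beta<1$, and each contributes at most $\log_2n$. The copies of the remaining patterns cover $o(n)$ letters almost surely, again by the ergodic theorem. They contribute $o(n/\log n)$.
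\end{proof}

\section{Proof of Theorem~\ref{thm:law}}

By Lemma~\ref{lem:upper} we may assume $h>0$. Put $K=1+\psi(0)$. Given the letters up to a position, the law of the following letters is at most $K\mu$. This also holds at stopping positions, and at fixed positions it holds with left and right exchanged. Mixing and $h>0$ give a number $\rho<1$ with $\mu(v)\leq\rho^{|v|}$ for all $v$. Fix $g_0$ with $\psi(g_0)\leq1/2$. The positive constants $c$ and $C$ may change from line to line. By the Shannon--McMillan theorem, for each $\eta>0$,
\begin{equation}
\label{eq:smb}
\max\{\mu(S):S\subset\A^\ell,\ |S|\leq e^{(h-\eta)\ell}\}\longrightarrow0\qquad(\ell\to\infty).
\end{equation}

For a given prescription, \emph{time $s$} means the last stage $i$ with $1+\sum_{j\leq i}k_j|p_j|\leq e^{hs}$. At most $e^{hs}$ patterns have been selected by then. Let $\Pi_s$ be the set of cuts of the two-sided sequence $X$ at time $s$. In probabilities involving $\Pi_s$, the prescription is always held fixed. We shall show that $\Pi_t$ has density about $e^{-\gamma}/t$ for the prescriptions that T-decomposition produces.

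\subsection{Synchronization}

Fix a prescription, a two-sided sequence and a window $(0,w]$. Call a stage \emph{$\Delta$-settled} if its cuts in $[\Delta,w]$ are the same for every left context of the window, and if the given sequence has a cut in $[y-\Delta,y]$ for every $y\in[\Delta,w]$. Stage $0$ is $0$-settled. If a stage is $\Delta$-settled and $w>2\Delta$, then the window is synchronizing.

\begin{lemma}[Propagation]
\label{lem:prop}
Let stage $i$ be $\Delta$-settled, let $i'\geq i$, and divide the window into cells of length $2\ell$. Assume the following.
\begin{enumerate}
\item[(a)] For no $j\in(i,i']$ does the window contain the suffix of length $\ell$ of $p_j^\ell$.
\item[(b)] No $N$ consecutive cells contain occurrences of patterns, one per cell, that begin and end at stage-$i$ cuts and have strictly monotone indices in $(i,i']$.
\end{enumerate}
Then stage $i'$ is $\Delta'$-settled, where $\Delta'=\Delta+(2N+4)\ell$.
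\end{lemma}

\begin{proof}
Suppose that two contexts disagree at a position $y\geq\Delta+\ell$, for the first time at stage $j\in(i,i']$. In one of them a token $p_j$ ends at $y$. By (a), the longest power of $p_j$ ending at $y$ is shorter than $\ell$. The fate of $y$ is determined by the stage-$(j-1)$ cuts along this power. Hence the contexts disagree at an earlier stage somewhere in $(y-\ell,y)$. The ends of the token lie beyond $\Delta$, so they are stage-$i$ cuts in every context.

If we start from $y\geq\Delta'$ and iterate, we cross an interval of length $(2N+3)\ell$ in steps shorter than $\ell$, with decreasing stages. This interval contains $N$ consecutive cells, and we visit the right half of each. That contradicts (b).

Next suppose that $y\geq\Delta'$ and that $[y-\Delta',y]$ has no cut at stage $i'$. Start from a stage-$i$ cut in $[y-\Delta,y]$. If a cut $x\geq y-\Delta'+\ell$ is deleted at stage $j$, then a token $p_j$ ends at $x$. The preceding stage-$j$ cut is separated from $x$ by a power of $p_j$. It thus lies in $(x-\ell,x)$ and is deleted later. Iteration crosses $[y-\Delta'+\ell,y-\Delta]$ with increasing stages, which again contradicts (b).
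\end{proof}

\begin{lemma}[A bound for all prescriptions]
\label{lem:crude}
For every prescription and every large integer $s$, time $s$ is $3s^8$-settled in $(0,w]$ with probability at least $1-we^{-cs^2}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:prop} with $i=0$, $\ell=s^2$ and $N=s^6$. Condition (a) fails with probability at most $we^{hs}\rho^\ell$. A cell has at most $4\ell^2$ subwords and the patterns are distinct, so $\sum_j\PP(\text{the cell contains }p_j)\leq4\ell^2$. Summing over monotone sequences of indices shows that (b) fails with probability at most $2w(4K\ell^2)^N/N!$.
\end{proof}

To improve this bound we need to know that short tokens disappear on schedule. By the Shannon--McMillan theorem, there are integers $\ell_s\leq s$ with $\ell_s/s\to1$ and sets $T_s\subset\A^{\ell_s}$ with $|T_s|\leq e^{hs-\sqrt s}$ and $\mu(T_s)\to1$. Put $c_0=h/(2\log r)$. Let $S_s$ consist of the prefixes of words in $T_s$ and all words of length at most $c_0s$. Then $|S_s|=O(se^{hs-\sqrt s})$.

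Call a stage \emph{$s$-rich} if, at that stage, a token from $S_s$ starts at $0$ with probability greater than $s^{-20}$. Call a prescription \emph{$t$-regular} if, for every integer $s\in[t^{1/10},t]$, some stage up to time $s$ is not $s$-rich. At such a stage the cuts have density at most $1/(c_0s)+s^{-20}$. Moreover, a token of length at most $\ell_s$ starting at $0$ lies in $S_s$ unless $X_1^{\ell_s}\notin T_s$. Since cuts only disappear, a $t$-regular prescription satisfies, for these $s$,
\begin{gather}
\PP(0\in\Pi_s)\leq C/s,\qquad
\PP\bigl(0\in\Pi_s,\ \Pi_s\cap(0,c_0s]\neq\emptyset\bigr)\leq s^{-20},\label{eq:reg1}\\
\PP\bigl(0\in\Pi_s,\ \Pi_s\cap(0,\ell_s]\neq\emptyset\bigr)=o(1/s).\label{eq:reg2}
\end{gather}

\begin{lemma}[T-decompositions are regular]
\label{lem:regular}
Put $n'=\lfloor n/\log^2n\rfloor$ and $t=\lfloor h^{-1}\log n'\rfloor$. The T-decomposition of $X_1^n$ is $t$-regular with probability $1-O(n^{-2})$.
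\end{lemma}

\begin{proof}
Fix $s\in[t^{1/10},t]$ and put $w=3s^{32}$. Consider the windows $W_k=(n-(k+1)w,n-kw]$ for $1\leq k\leq e^{hs}/w-1$. Call $W_k$ good if it has two properties. First, no word of length $\lfloor c_0s\rfloor$ occurs twice in it. Second, whenever the T-decomposition of a suffix of $X_1^n$ of length at most $kw$ has an $s$-rich last stage, the middle and right thirds of $W_k$ each contain an interval that is a token from $S_s$ at that stage, in every left context.

Condition on the letters to the right of $W_k$. The first property fails with probability $O(w^2\rho^{c_0s})$, because the second occurrence is determined by the letters before it. For an $s$-rich stage, Lemma~\ref{lem:crude} shows that a word of length $4s^8$ contains a token of the required kind with probability at least $s^{-20}/2$. A third of $W_k$ holds at least $s^{24}/5$ such words separated by $g_0$ letters. Thus the second property fails with probability at most $2Ke^{hs}e^{-s^4/20}$. Revealing the windows from right to left, we find that at least half are good, except with probability $\exp(-ce^{hs}/w)$. The sum of these exceptional probabilities over $s$ is $O(n^{-2})$.

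A phrase whose pattern lies in $S_s$ cannot cover a good window, so it meets at most two of them. There are at most $|S_s|$ such phrases. Hence some good window $W_k$ meets none. Let $i$ be the last stage with $q_i\geq n-kw$. It is not later than time $s$, and we claim that it is not $s$-rich.

Otherwise $W_k$ contains the two tokens described above. Let $(y,y']$ be either one, and let $j>i$ be the first stage that deletes $y$ or $y'$. Then $q_{j-1}\geq y'$, so phrase $j$ meets $W_k$ and $p_j\notin S_s$. Therefore $|p_j|>c_0s$, the deleted cut is $y$, and $p_j$ ends both at $y$ and at $q_{j-1}$. If $j>i+1$, both positions lie in $W_k$, which gives a forbidden repetition. If $j=i+1$ for both tokens, then $p_{i+1}$ ends at both of their left ends, which also gives one.
\end{proof}

From here through Lemma~\ref{lem:density}, the prescription is $t$-regular, $t\to\infty$, and all estimates are uniform over such prescriptions. The letters $u,u'$ denote integer times in $[\delta t,t]$, where $\delta>0$ is arbitrary but fixed. The constants in the statements do not depend on $\delta$, although the required size of $t$ does.

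\begin{lemma}[Synchronization at the natural scale]
\label{lem:sync}
For all $w$, the probability that $X_1^w$ is not synchronizing at time $u$ is at most $Ce^{-cw/u}$.
\end{lemma}

\begin{proof}
Take $w=Ru$ for a large fixed integer $R$. Put $s_j=\lceil2^{j-J}u\rceil$ for $0\leq j\leq J$, with $J$ chosen so that $t^{1/10}\leq s_0\leq3t^{1/10}$. By Lemma~\ref{lem:crude}, time $s_0$ is $o(u)$-settled with probability $1-o(1)$. Fix an integer $A$ with $e^h\rho^A\leq e^{-1}$. We pass from time $s_{j-1}$ to time $s_j$ by Lemma~\ref{lem:prop}, with $\ell=As_j$ and $N=N_j=\lceil(Ru/s_j)^{1/2}\rceil$.

Condition (a) fails with probability at most $Rue^{-s_j}$. By \eqref{eq:reg1}, the window contains two points of $\Pi_{s_{j-1}}$ within distance $c_0s_{j-1}$ with probability at most $Ru\,s_{j-1}^{-20}$. Both bounds sum over $j$ to $o(1)$.

Outside these events, a pattern occurring in (b) is shorter than $\ell$ and is a product of time-$s_{j-1}$ codewords longer than $c_0s_{j-1}$. Any sequence has at most $B=\lceil4A/c_0\rceil+1$ prefixes of this kind, so the probabilities of these patterns sum to at most $B$. Also, a cell has at most $B$ cuts. Given the letters before a cell, a pattern $p$ occurs within it starting at one of its first $B$ cuts with probability at most $BK\mu(p)$. There are at most $N_j^2$ cells. The remaining probability that (b) fails is therefore at most
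\[
2N_j^2\,\frac{(B^2K)^{N_j}}{N_j!}\leq\frac{C}{N_j^2}\leq\frac{Cs_j}{Ru}.
\]
Thus, with probability $1-O(1/R)-o(1)$, time $u$ is $\Delta$-settled with
\[
\Delta=o(u)+\sum_j(2N_j+4)As_j=O(\sqrt R\,u).
\]
For large $R$, the window consequently fails to synchronize with probability at most $1/(2K)$. Then $k$ consecutive windows all fail with probability at most $2^{-k}$.
\end{proof}

Write $\PP^u=\PP(\,\cdot\mid0\in\Pi_u)$, and let $G_1,G_2,\ldots$ be the successive gaps of $\Pi_u$ after $0$. The measure $\PP^u$ is invariant under the shift to the next cut, and $\EE^uG_1=1/\PP(0\in\Pi_u)$ by Kac's formula. Lemma~\ref{lem:sync} and \eqref{eq:reg1} give
\begin{equation}
\label{eq:tail}
\PP^u(G_1>w)\leq Ce^{-cw/u},\qquad c/u\leq\PP(0\in\Pi_u)\leq C/u.
\end{equation}
By \eqref{eq:reg1}, the number of cuts in $(0,u]$ is at most a constant plus a nonnegative variable of mean $o(1)$. Averaging over these cuts shows that, for any event $E$,
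\begin{equation}
\label{eq:palm}
\PP^u(E)\leq C\,\PP\bigl(E\text{ holds with the origin moved to some }y\in\Pi_u\cap(0,u]\bigr)+o(1).
\end{equation}

\subsection{Comparison with interval coalescence}

\begin{lemma}[No ties]
\label{lem:ties}
Given $R$ and $\eps>0$, there is $\eta>0$ with the following property. For every real $a$, with probability at least $1-\eps$, there are no distinct $y_1,\ldots,y_k\in\Pi_u\cap[0,Ru]$, $1\leq k\leq4$, and coefficients $b_i\in\{\pm1,\pm2\}$ with $|\sum b_iy_i-a|\leq\eta u$.
\end{lemma}

\begin{proof}
Put $\ell=\lfloor c_0u\rfloor$ and $u'=\lfloor\theta u\rfloor$. Call $y$ forced if it is a cut at time $u'$ for every left context of $(y-\ell,y]$. This has probability at most $C/u'$. Apply Lemma~\ref{lem:sync} to a grid of intervals of length $\lfloor\ell/2\rfloor$. For small fixed $\theta$, with probability at least $1-\eps/2$, every word of length $\ell$ ending in $[0,Ru]$ synchronizes at time $u'$. All points of $\Pi_u\cap[0,Ru]$ are then forced. By \eqref{eq:reg1}, they are more than $\ell$ apart with probability $1-o(1)$.

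Any $k$ positions this far apart are all forced with probability at most $(KC/u')^k$. Only $O((Ru)^{k-1}(\eta u+1))$ tuples satisfy one of the inequalities. It remains to take $\eta$ small.
\end{proof}

\emph{Ideal coalescence} acts on a finite set of points on a line or an oriented circle. It repeatedly deletes the right end of the shortest gap, taking the leftmost one in case of a tie on the line. The length of that gap is the time of the deletion. On a line, the least point is never deleted, and the deletion time of a point depends only on the points to its left.

\begin{lemma}[Comparison]
\label{lem:ideal}
Let $u'\leq u$ and fix $R$. With $\PP^u$-probability $1-o(1)$, ideal coalescence up to time $u$ turns $\Pi_{u'}\cap[0,Rt]$ into $\Pi_u\cap[0,Rt]$.
\end{lemma}

\begin{proof}
We estimate under $\PP$ in the window $[0,(R+1)t]$ and transfer by \eqref{eq:palm}. Given $\eps$, Lemma~\ref{lem:ties} provides $\eta>0$ such that, with probability at least $1-\eps$, the distances between pairs of points of $\Pi_{u'}$ in the window differ from one another and from $u$ by more than $4\eta t$.

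Choose boundedly many times $u'=u_0<\cdots<u_m=u$ with steps at most $\eta t$. By \eqref{eq:reg2}, with probability $1-o(1)$, no gap of any $\Pi_{u_k}$ in the window is shorter than $u_k-\eta t$. The expected number of points of $\Pi_{u'}$ in the window is bounded. Apply \eqref{eq:smb} to the prefixes of length $\lceil u_k+\eta t\rceil$ of the patterns selected by time $u_k$. With probability $1-o(1)$, no such pattern longer than $u_k+\eta t$ starts at one of these points.

Suppose now that a token of length $\ell$ loses its right end between times $u_k$ and $u_{k+1}$, while another token has length $\ell'$. Then $\ell\leq u_{k+1}+\eta t\leq\ell'+3\eta t$, and the separation of distances forces $\ell<\ell'$. In the same way $\ell<u$, and all gaps left at time $u$ exceed $u$. Finally let $\eps\to0$.
\end{proof}

\subsection{Loss of memory}

The first letters of a token depend on the preceding token. We must show that this dependence does not affect its length. The tool is a word that erases the influence of everything just before it.

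Let $v$ be synchronizing at time $u$, and let $z$ be its first position that is a cut in every context. Consider two finite point sets with least point $-u$ which coincide on $[z,\infty)$, and whose points in $[z,|v|]$ are the time-$u$ cuts of $v$. Call $v$ an \emph{$A$-reset word for time $u$} if ideal coalescence makes any two such sets equal by time $Au$.

\begin{lemma}[Reset words are frequent]
\label{lem:reset}
There are an integer $A\geq2$ and $c>0$ such that $X_1^{Au}$ begins with an $A$-reset word for time $u$ with probability at least $c$.
\end{lemma}

\begin{proof}
We construct words whose cuts are nearly periodic, with strictly decreasing periods.

\emph{Step 1: a circular pattern.} Fix a large integer $R$. A random block is obtained by choosing a length uniformly in $[Ru,2Ru]$ and then a word of that length according to $\mu$. Put $f(v,v')=\mu(vv')/(\mu(v)\mu(v'))\leq K$. This is a conditional expectation of the density of the joint law of past and future with respect to the product of their laws. By martingale convergence, it converges in $L^1$ as both words grow away from their junction. Replacing one factor at a time gives, for a fixed number of independent blocks,
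\begin{equation}
\label{eq:glue}
\EE\left|\frac{\mu(v_1\cdots v_k)}{\mu(v_1)\cdots\mu(v_k)}-\prod_{i<k}f(v_i,v_{i+1})\right|=o(1).
\end{equation}
The cyclic product $F=f(v_1,v_2)\cdots f(v_4,v_5)f(v_5,v_1)$ has mean $1+o(1)$. Indeed, each factor is approximated by a function of boundedly many letters, and the two ends of a block become independent.

Suppose that all five blocks synchronize, and let $z_i$ be the first position of $v_i$ that is a cut in every context. The circular word $v_1\cdots v_5$ then has well-defined cuts, and those from $z_i$ to $z_{i+1}$ depend only on $v_i$ and $v_{i+1}$. Call the tuple generic if, in addition, the lengths of distinct proper arcs between cuts differ by more than $\eta u$.

If two arcs violate this condition, some block contains none of their ends. Open the circle just before that block. The ends are then cuts of the linear word in every left context. They satisfy an inequality from Lemma~\ref{lem:ties}, where $a$ is $0$ or plus or minus the total length. Bound the factor of $F$ at the opened junction by $K$, condition on the block lengths, and use \eqref{eq:glue}. Together with Lemma~\ref{lem:sync}, this shows that $\EE[F;\text{generic}]\geq1/2$ if $R$ is large and then $\eta$ is small.

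Hence the generic tuples with $F\geq1/4$ have probability at least $1/(4K^5)$. Their five factors $f$ are at least $1/(4K^4)$, and they have at most $m_*=\lceil10R/\eta\rceil+1$ cuts. Run ideal coalescence on the circle until one point, the survivor, remains. By cyclic symmetry and the pigeonhole principle, there is a set $E$ of these tuples, of probability at least $c_1>0$, with the following properties. The survivor lies in $[z_1,z_2)$ and has a fixed rank there. The number of cuts in each $[z_i,z_{i+1})$ is fixed, with total $m\leq m_*$. Corresponding gaps of any two tuples differ by less than $\eta u/(100m)$.

\emph{Step 2: decreasing periods.} Put $N=5m_*+5$, and write a tuple as $(\alpha,\beta)$ with $\alpha=(v_1,\ldots,v_4)$ and $\beta=v_5$. Within $E$, the position of the survivor depends only on $\alpha$. For independent blocks $\beta_1,\ldots,\beta_N$, let
\[
E'=\{\alpha:(\alpha,\beta_i)\in E\text{ for all }i\}.
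\]
Its expected probability is at least $c_1^N$ by Jensen's inequality. Two of the lengths $|\beta_i|$ are within $\eta'u$ with probability $O(N^2\eta')+o(1)$. Choose $\eta'>0$ small and use symmetry. With probability bounded below, $E'$ has probability at least $c_1^N/2$ and $|\beta_i|\geq|\beta_{i+1}|+\eta'u$ for all $i<N$. In this case choose $E''\subset E'$, of probability bounded below, on which the total length of $\alpha$ and the position of the survivor vary by less than $\eta'u/4$.

Consider the words
\[
v=\alpha_1\beta_1\cdots\alpha_N\beta_N\alpha_{N+1},\qquad\alpha_i\in E''.
\]
Every adjacent pair of blocks occurs in the corresponding place in a tuple of $E$. By \eqref{eq:glue}, averaged over the block lengths, $X_1X_2\cdots$ begins with such a word with probability bounded below. Let $y_i$ be the position in $v$ of the survivor of $\alpha_i$. Then $y_i\leq10Rui$, and the differences $y_{i+1}-y_i$ are at least $3Ru$ and strictly decreasing. Between $y_1$ and $y_{N+1}$, the gaps repeat those of one fixed circle from $E$, each with error below $\eta u/(100m)$.

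\emph{Step 3: these words reset.} Take any point set as in the definition, and let $\theta_1<\cdots<\theta_{m-1}$ be the deletion times on the fixed circle. We claim that, at time $\theta_j+\eta u/2$, the points in $[y_{j+1},y_{N+1}]$ are exactly the copies of the points left on the circle. By induction, before the $j$-th step the interval $[y_j,y_{N+1}]$ has one short gap per period, within $\eta u/100$ of $\theta_j$. All its other gaps exceed $\theta_j+\eta u/2$, and no two short gaps are adjacent. Up to time $\theta_j+\eta u/2$, the right ends of the long gaps survive. Hence every short gap that follows a long one loses its right end. Only the first gap can be exceptional, and the claim follows.

After these steps, only $y_m,\ldots,y_{N+1}$ remain in $[y_m,y_{N+1}]$. The point $y_{m+1}$ is not deleted before time $y_{m+1}-y_m$. Since the differences decrease, each $y_i$ with $i\geq m+2$ is deleted exactly at time $y_i-y_{i-1}$. In two point sets as in the definition, the points beyond $y_{N+1}$ therefore evolve identically until time $y_{N+1}-y_{m+1}$. On the other hand, all points in $(-u,y_{N+1}]$ are gone by time $y_{m+1}+u$. By the choice of $N$, this is the earlier time. The two sets are then equal, and we may take $A=10R(N+1)$.
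\end{proof}

\begin{lemma}[The next gap forgets the past]
\label{lem:forget}
Under $\PP^u$, the expected total variation distance between the law of $G_1$ and its conditional law given $(X_i)_{i\leq0}$ is $o(1)$.
\end{lemma}

\begin{proof}
Draw two independent pasts from $\PP^u$. By mixing, their futures can be coupled so that they agree beyond position $\lfloor\sqrt t\rfloor$ with probability $1-o(1)$. Fix $k$ and $R\geq1$, and put $u_j=\lfloor u/(2A)^j\rfloor$ for $1\leq j\leq k$. The intervals $(u_j,(A+1)u_j]$ lie beyond $\sqrt t$ and are more than $g_0$ apart. By Lemma~\ref{lem:reset}, with probability at least $1-(1-c/2)^k$, one of them begins with an $A$-reset word for its time $u_j$.

Ideal coalescence then makes the two sets $\Pi_{u_j}\cap[0,Rt]$ equal by time $Au_j\leq u$. By Lemma~\ref{lem:ideal} and \eqref{eq:tail}, the two values of $G_1$ differ with probability at most $(1-c/2)^k+Ce^{-cR}+o(1)$. Let $k$ and $R$ grow.
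\end{proof}

\subsection{The constant}

The next computation is a form of the classical factorization into Hall words \cite{Reut}. The measure that appears is the harmonic renewal measure \cite{GOT}.

\begin{lemma}[Independent gaps]
\label{lem:iid}
Let $\xi_1,\xi_2,\ldots$ be i.i.d., atomless, integrable and bounded away from zero, with partial sums $\Sigma_k$. Run ideal coalescence on $\{0,\Sigma_1,\Sigma_2,\ldots\}$ up to time $1$. The first gap then has mean
\[
\EE\xi_1\cdot\exp\Bigl(\sum_{k\geq1}\tfrac1k\,\PP(\Sigma_k\leq1)\Bigr).
\]
\end{lemma}

\begin{proof}
Almost surely there are no ties. Call a finite list of gaps a unit if, in coalescence of that list alone, its right end is deleted last. Exactly one rotation of a list is a unit, namely the one starting at the survivor on the circle. Hence
\[
\sigma:=\sum_k\PP\bigl((\xi_1,\ldots,\xi_k)\text{ is a unit},\ \Sigma_k\in\cdot\,\bigr)=\sum_k\tfrac1k\,\PP(\Sigma_k\in\cdot\,).
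\]
The points $\Sigma_1,\ldots,\Sigma_k$ are all deleted by time $1$ if and only if $(\xi_1,\ldots,\xi_k)$ splits into units whose total lengths decrease and are at most $1$. Indeed, the last unit must be the gap ending at $\Sigma_k$ when that point is deleted. Its left end is $0$ or is deleted later, and we continue from there. Conversely, in such a splitting the left end of each unit outlives its right end, by induction from the left. This also shows that the splitting is unique.

Let $\tau$ be the index of the first surviving positive point. Then
\[
\EE\tau=\sum_{k\geq0}\PP(\tau>k)=\sum_{j\geq0}\frac{\sigma([0,1])^j}{j!}.
\]
Since $\tau$ is a stopping time, Wald's identity completes the proof.
\end{proof}

\begin{lemma}[Density of cuts]
\label{lem:density}
Uniformly over $t$-regular prescriptions, $t\,\PP(0\in\Pi_t)\to e^{-\gamma}$.
\end{lemma}

\begin{proof}
Take any sequence of such prescriptions along which $G_1/t$ converges in law under $\PP^t$, and let $\kappa$ be the mean of the limit. By \eqref{eq:tail} and Kac's formula, it suffices to show that $\kappa=e^\gamma$.

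Fix a small $\delta$ and put $u=\lfloor\delta t\rfloor$. Along a subsequence, $G_1/t$ converges in law under $\PP^u$ to a variable $\xi$. We have $\xi\geq\delta$ by \eqref{eq:reg2}, and $\PP(\xi>x)\leq Ce^{-cx/\delta}$ by \eqref{eq:tail}. By Lemma~\ref{lem:ties} and \eqref{eq:palm}, $\xi$ is atomless. Lemma~\ref{lem:forget} and the invariance of $\PP^u$ show that any fixed number of successive gaps are asymptotically independent of one another and of the past.

The measure $\PP^t$ is $\PP^u$ conditioned on the past event $\{0\in\Pi_t\}$, whose probability is bounded below. So the rescaled gaps of $\Pi_u$ converge under $\PP^t$ to independent copies of $\xi$. Ideal coalescence is continuous in the absence of ties. Lemmas~\ref{lem:ideal} and~\ref{lem:iid} therefore give
\[
\kappa=\lambda\exp(\EE H_N),
\]
where $\lambda=\EE\xi$, $N=\#\{k\geq1:\Sigma_k\leq1\}$ and $H_N=\sum_{k\leq N}1/k$.

Now let $\delta\to0$. Since $\delta\leq\lambda\leq C\delta$ and $\operatorname{Var}\xi\leq C\delta^2$, Chebyshev's inequality gives $\PP(|\lambda N-1|>\eps)=O(\delta)$ for each fixed $\eps$. Moreover $H_N\leq1+\log(1/\delta)$. Thus $\EE H_N+\log\lambda\to\gamma$. As $\kappa$ does not depend on $\delta$, it equals $e^\gamma$.
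\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take $n'$ and $t$ as in Lemma~\ref{lem:regular}, so that $ht\sim\log n$. Fix a small $\eps>0$ and a $t$-regular prescription. We claim that, with probability $1-O(n^{-3})$, the word $X_1^{n-n'}$ has at most $(e^{-\gamma}+\eps)n/t$ tokens at time $t$, and at least $(e^{-\gamma}-\eps)n/t$ distinct ones.

Call a token long if its length exceeds $(1+\eta)t$. By \eqref{eq:reg2}, \eqref{eq:palm} and Lemmas~\ref{lem:ties} and~\ref{lem:density}, long tokens have density at least $(e^{-\gamma}-\eps/3)/t$ if $\eta$ is small. Divide the word into cells of length $t^5$ separated by $t$ letters, and parse each cell by itself. By Lemma~\ref{lem:sync}, all subwords of length $t^3$ synchronize with probability $1-O(n^{-3})$. Separate parsing then changes the number of tokens, and of long tokens, by $O(t^3)$ per cell. The same comparison with $\Pi_t$ shows that each expected count in a cell is $t^5$ times the corresponding density, up to $O(t^3)$. Conditioning on the earlier cells changes it by a factor $1+o(1)$. Azuma's inequality now gives the upper bound, and at least $(e^{-\gamma}-\eps/2)n/t$ long tokens, with a further failure probability $\exp(-cn/t^7)$.

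Given the preceding letters, the probability that the next token repeats an earlier long token is uniformly $o(1)$ by \eqref{eq:smb}. So at most $\eps n/(2t)$ of the first $n/t$ tokens are such repetitions, except with probability $\exp(-cn/t)$. This proves the claim.

Condition on the last $n'$ letters of $X_1^n$, at the cost of a factor $K$. Apply the claim to each $t$-regular T-decomposition of a suffix of length at most $n'$. By Lemma~\ref{lem:regular}, with probability $1-O(n^{-2})$ the claim then holds for the T-decomposition of $X_1^n$ stopped at time $t$. The stages up to that time contribute at most $n'$ to the complexity, and at most $n'$ tokens end in the last $n'$ letters. Lemma~\ref{lem:count} gives
\[
\bigl|\CT(X_1^n)-e^{-\gamma}n/t\bigr|\leq\eps n/t+2n'
\]
with probability $1-O(n^{-2})$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}

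We approximate a given source by a sequence of long independent blocks. Sparse markers force almost every block to contribute exactly one phrase, over a very wide range of sample lengths.

\begin{lemma}[Prescribing the value at one length]
\label{lem:perturb}
Let $\mu$ be ergodic with $h(\mu)>0$, and let $0<a<1$, $\eps>0$ and integers $j_0,n_0$ be given. There are a source $\nu$ and a length $n\geq n_0$ such that
\[
\nu\bigl(|Z_n-a\,h(\nu)|<\eps\bigr)>1-\eps.
\]
The source $\nu$ is a function of a stationary irreducible aperiodic finite Markov chain, and its entropy and $j_0$-block law are within $\eps$ of those of $\mu$.
\end{lemma}

We first describe $\nu$ and establish two lemmas about its T-decomposition.

\subsection{The source}

Name two letters $0$ and $1$. By the ergodic and Shannon--McMillan theorems, for large $b$ there are $M\geq2$ \emph{data words} of length $b$ with the following properties. They begin and end with $1$, their empirical $j_0$-block laws are within $\eps/2$ of that of $\mu$, and $|b^{-1}\log M-h(\mu)|<\eps/2$. They represent the \emph{digits} $1,\ldots,M$. Fix $b$, $M$ and an integer $R\geq10$ with $4/R<a<1-4/R$. Let $j\to\infty$, and put $m=j^2$ and $J=20Rm$.

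We define layouts of integer indices called \emph{anchors}. A layout of level $0$ is a single anchor, and $d_0=J$, $E_0=J+1$. A layout of level $i+1$ consists of $R+1$ layouts of level $i$, whose last anchors $y_0<\cdots<y_R$ have the gaps
\begin{equation}
\label{eq:gaps}
g_l=y_l-y_{l-1}=2d_i-2ml\quad(1\leq l<R),\qquad g_R=y_R-y_{R-1}=2d_i-2m.
\end{equation}
Put $d_{i+1}=y_R-y_1$ and $E_{i+1}=E_i+y_R-y_0$. A level-$i$ layout with last anchor $y$ is assigned the interval $(y-E_i,y]$. By induction,
\[
g_l\geq1.9\,d_i,\qquad d_{i+1}\geq1.5(R+1)d_i,\qquad E_i\leq1.5\,d_i.
\]
In particular, the $R+1$ intervals are disjoint. Put $\Lambda=E_j$ and place the level-$j$ layout in $(0,\Lambda]$. It has $(R+1)^j\leq(2/3)^j\Lambda$ anchors, and
\begin{equation}
\label{eq:sizes}
\Lambda=e^{O(j)},\qquad\Lambda-d_j\leq4\Lambda/R,\qquad2d_{j-1}\leq4\Lambda/R.
\end{equation}

A \emph{block} encodes $\Lambda$ independent uniform digits in order. For each anchor $y$, the digits indexed by $(y-J,y]$ are written as one marker. Every other digit is written as its data word.

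To form the marker, let $e_1,\ldots,e_{3J}$ consist of a fixed label of $J$ digits identifying $y$, the $J$ given digits, and their complements $M+1-e$. Put $q=(100b)!$, $H=2+3JM$ and $\run i=0^{qi}1$. The marker is
\begin{equation}
\label{eq:marker}
1\,\run1^{2b+2}\ \underbrace{\prod_{i=1}^{3J}\run{2+(i-1)M+e_i}\cdot\run2}\ \run3\run4\cdots\run H\,0^{q(H+1)}\,1.
\end{equation}
Its length is $O(J^2)$ and, because of the complements, does not depend on the random digits. So blocks have a fixed length $L=(b+o(1))\Lambda$, and markers occupy a fraction $o(1)$ of it.

Put $n=\lfloor M^{a\Lambda}\rfloor$. Let $\nu$ be the stationary concatenation of independent blocks, with an extra letter $1$ inserted after each block independently with probability $n^{-2}$. The extra letter makes the underlying finite Markov chain aperiodic. The block boundaries have entropy rate $o(1)$, so $h(\nu)\to b^{-1}\log M$. Thus $\nu$ is as close to $\mu$ as required when $j$ is large. With probability $1-o(1)$, a sample of length $n$ contains no extra letter and has both ends inside data words. We assume this from now on. It imposes no condition on the digits.

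\subsection{Its T-decomposition}

\begin{lemma}[Markers become tokens]
\label{lem:marker}
There are a stage whose phrase ends in the rightmost marker and an integer $0\leq c\leq10b$ with the following property. At that stage, in every marker, the underbraced interval in \eqref{eq:marker}, shifted $c$ letters to the right, is a single token.
\end{lemma}

\begin{proof}
At every stage exactly one codeword $z$ consists only of zeros, and the all-zero phrases so far have total length $|z|-1$. Suppose that these phrases have lengths at most $b$, and that the zero runs in all other patterns have lengths at most $\beta$, where $\beta\geq1$. Then $|z|\leq2b$, and by \eqref{eq:codeword} the zero runs in codewords have lengths at most $2\beta+2b$.

This applies with $\beta=b$ until a phrase first enters the final zero run of the rightmost marker. If the pattern of that phrase contains a $1$, the phrase covers at most $4b$ zeros of the run. The bound then applies with $\beta=4b$, so the next pattern is $z$. In either case we reach a code $\Code$ whose zero runs have lengths at most $10b$, and the next phrase is $z^k$ with
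\[
|z|\leq2b,\qquad k|z|\geq q(H+1)-14b>qH.
\]

Consider the parsing over $\Code$. Each zero run of a marker has a cut within $10b$ letters of its beginning, and further cuts every $|z|$ letters. Define its phase as the number of zeros after its last cut. Since $|z|$ divides $q$, the phase of the next run in the marker is a fixed function of this phase.

This function has only one periodic point. Otherwise the two-sided periodic word $\cdots\run1\run1\cdots$ would have two factorizations over $\Code$. But its factorization is unique, by induction on the stage. Indeed, a unique factorization is periodic, and this word is not a repetition of any pattern selected so far. So the runs of the next pattern are finite, and the next factorization is determined.

After $2b$ runs, the phase therefore has the same fixed value $\varphi$ in every marker. From there through $\run H$, each $1$ lies in a token $0^\varphi10^c$, and the other tokens equal $z$. Since $k|z|>qH$, the stage $(z,k)$ turns each subsequent word $\run i$, shifted by $c$, into the token $\tau_i=0^{qi-c}10^c$. The next patterns, read from the rightmost marker, are $\tau_H,\tau_{H-1},\ldots,\tau_3$, each with copy factor one. The indices in the product in \eqref{eq:marker} increase from left to right. Hence in every marker these tokens are attached to $\tau_2$ one after another, from right to left.
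\end{proof}

Call this token the \emph{core} of the marker. In every block, let the \emph{stations} $y-J$ and $y$ be the left and right ends of the core of anchor $y$. The word between stations $x<x'$ determines, and is determined by, the digits indexed by $(x,x']$.

Number the blocks meeting the sample from the right. In this section, \emph{time $0$} is the stage of Lemma~\ref{lem:marker}. For $T\geq1$, \emph{time $T$} is the last stage whose phrase ends in a block numbered at most $M^T$.

A block other than the first and the last is \emph{$y$-fresh} if, on every interval $I\subset(0,y]$ of at least $J$ indices, its digit string differs from that of every other block numbered at most $M^{|I|-m}$. Such a block fails to be $y$-fresh with probability at most $\Lambda^2M^{-m}$. With probability $1-o(1)$ the following also holds.
\begin{quote}
$(*)$ For every anchor $y$ and station $x>y$ with $T=x-y+m\leq4\Lambda/R$, each digit string on $(y,x]$ occurs in more than $L$ of the $y$-fresh blocks numbered at most $M^T$.
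\end{quote}
Indeed, by Markov's inequality, at least $M^T/4$ of these blocks are $y$-fresh, except with probability $O(\Lambda^2M^{-m})$. Freshness involves only indices up to $y$. Conditionally on those digits, each count is binomial with mean at least $M^m/4$. It is therefore at most $L$ with probability at most $\exp(-M^m/32)$. A union bound suffices, since $m=j^2$ and $\Lambda=e^{O(j)}$. We assume $(*)$ from now on.

Say that anchor $y$ is \emph{safe until $T$} if, up to time $T$, no stage deletes it in a $y$-fresh block unless the phrase of that stage ends exactly there. Say that an interval between stations is \emph{clear at $T$} if it contains no cut at time $T$ in any block that is fresh up to its right end.

\begin{lemma}[Amplification]
\label{lem:amplify}
Let $y$ be the last anchor of any level-$i$ layout in the block. Then $y$ is safe until $d_i-m$. The open interval $(y-d_i,y)$ is clear at time $2d_{i-1}$, or at time $0$ if $i=0$.
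\end{lemma}

\begin{proof}
We use two rules.

\emph{Rule 1. Let $x\leq y-J$ be a station. If $y$ is safe until $T$ and $(x,y)$ is clear at $T$, then $y$ is safe until $y-x-m$.} Suppose that a stage after time $T$, and not after time $y-x-m$, deletes $y$ in a $y$-fresh block. Its pattern ends with the word between stations $x$ and $y$, and its last time-$0$ token is the core of $y$. The phrase of that stage ends with the same token. Only cores contain $1\run2$, and the label identifies the anchor. So the phrase ends at anchor $y$ of a block numbered at most $M^{y-x-m}$ with the same digits on $(x,y]$. By freshness, it is the same block.

\emph{Rule 2. Let $x>y$ be a station and $T=x-y+m\leq4\Lambda/R$. If $y$ is safe until $T$, then $(y,x]$ is clear at $T$.} Let $v$ be a possible word between these stations. By time $T$, anchor $y$ has been deleted in all the blocks provided by $(*)$. By safety, each of these anchors is the right end of a phrase, and hence the left end of the phrase selected before it. This gives more than $L\geq|v|$ distinct patterns that are prefixes or extensions of $v$. One of them extends $v$ properly, so no prefix of $v$ is a codeword at time $T$. In a $y$-fresh block where $y$ is still a cut, the next token therefore extends beyond $x$. In any other $y$-fresh block, the phrases have already passed $y$, and no cut remains in $(y,x]$.

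For $i=0$, apply Lemma~\ref{lem:marker} and Rule 1. Assume the statement at level $i$, and use the notation of \eqref{eq:gaps}. Since $g_l-d_i+m\leq d_i-m$, Rule 2 clears $(y_{l-1},y_l-d_i]$ by time $d_i-m$. The induction hypothesis clears the rest of $(y_{l-1},y_l)$ by then. By Rule 1, $y_l$ is safe until $g_l-m$ for $1\leq l\leq R$.

For $2\leq l<R$ we have $g_l+m=g_{l-1}-m\leq g_R-m$. Rule 2 therefore clears $(y_{l-1},y_l]$ by time $g_R-m$. At that time all of $(y_1,y_R)$ is clear and $y_R$ is still safe. Rule 1 makes it safe until $d_{i+1}-m$. All times used in Rule 2 are at most $2d_{j-1}$, as allowed by \eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
By Markov's inequality, with probability $1-o(1)$ all but $o(n/L^2)$ blocks are $\Lambda$-fresh. By \eqref{eq:sizes}, $d_j-m>a\Lambda$ for large $j$. So anchor $\Lambda$ is safe throughout the decomposition, and it ends a phrase in every $\Lambda$-fresh block. Hence $\CT\geq(1-o(1))n/L$.

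For the upper bound, at most $LM^{4\Lambda/R}$ stages occur up to time $2d_{j-1}$. The word from anchor $\Lambda$ of one block to station $\Lambda-d_j$ of its right neighbour has at most $M^{4\Lambda/R}$ possible values. At most $L^2M^{4\Lambda/R}$ patterns are subwords of these words. Each stage contributes at most $\log_2n$, so these two classes together contribute $o(n/L)$.

Every copy of any other pattern in its phrase either meets a block that is not $\Lambda$-fresh, or contains the whole cleared interval $(\Lambda-d_j,\Lambda)$ of some block. The copies are disjoint, so there are at most $(1+o(1))n/L$ of them. Consequently $\CT=(1+o(1))n/L$ in probability, and
\[
Z_n=(1+o(1))\,\frac{a\Lambda\log M}{L}=a\,h(\nu)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Besides completeness, we use three standard facts \cite{Ornstein,Shields}. Entropy and block laws are $\bar d$-continuous. Functions of stationary irreducible aperiodic finite Markov chains are Bernoulli processes. Finally, every Bernoulli process $\mu$ is finitely determined: ergodic sources whose entropies and block laws converge to those of $\mu$ converge to $\mu$ in $\bar d$.

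A Bernoulli process of entropy zero is constant, so the processes with $h>0$ form a dense open set. For rational $a\in(0,1)$ and $i\geq1$, let $U_{a,i}$ be the set of Bernoulli processes $\mu$ with $h(\mu)>0$ such that
\[
\mu\bigl(|Z_n-a\,h(\mu)|<2^{-i}\bigr)>1-2^{-i}\qquad\text{for some }n\geq i.
\]
This set is open by continuity. It is dense by Lemma~\ref{lem:perturb} and finite determination. By Baire's theorem, the intersection of all $U_{a,i}$ is a dense $G_\delta$ set.

For a source in this intersection, the Borel--Cantelli lemma shows that almost surely $ah$ is a limit point of $(Z_n)$ for every rational $a\in(0,1)$. The set of limit points is closed, so it contains $[0,h]$. By Lemma~\ref{lem:upper} it contains nothing else.
\end{proof}

\section{Conclusion}

For $\psi$-mixing sources with finite coefficients, T-entropy multiplied by $e^\gamma$ is a strongly consistent estimator of the entropy rate. For general ergodic sources no monotone correction works, even among sources isomorphic to memoryless ones. In this respect T-complexity differs from Lempel--Ziv complexity.

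The difference comes from the way phrases grow. A selected pattern is joined to a whole neighbouring token, so the phrase lengths depend on how the tokens are arranged. Mixing makes successive token lengths asymptotically independent, which produces the factor $e^{-\gamma}$. Markers of vanishing density can impose another arrangement while barely changing the entropy.

No rate of convergence or fluctuation law is obtained. Theorem~\ref{thm:fail} gives positive-entropy sources with $\liminf Z_n=0$, and we do not know whether $Z_n\to0$ is possible at positive entropy. We also do not know whether Theorem~\ref{thm:law} extends to all weak Bernoulli processes.

\end{document}
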